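# Sequential Reward-Rate Congestion Games: Potentials, Efficiency, and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that maximize reward per unit time need not have a pure Nash equilibrium when each agent is counted on all of its resources at once. We study such agents under sequential execution: an agent repeatedly visits its resources one at a time, with exponential completion clocks, and congests only the resource it occupies. The two models agree on single-task actions. We show that the sequential game has an ordinal potential, for arbitrary action sets, if congestion affects only execution times or, more generally, exchanges reward for time at one common rate. For families of monotone resources that include the uncongested ones, this condition is also necessary to guarantee pure equilibria. We then bound inefficiency, assuming that rewards are load independent and that visit times and total throughputs are nondecreasing in the load. Every equilibrium is within a constant factor of every centralized dynamic controller. The tight factor for the social reward rate of $N$ identical agents is $2-1/N$, and arbitrary agents are proportionally fair up to a factor below $5.64$. Finally, for a finite exchange rate, a discrete-time replicator–Dinkelbach dynamics driven by exact reward rates converges from every interior point to a possibly randomized equilibrium, without any concavity assumption.

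**Index Terms.** Reward-rate congestion games, potential games, closed queueing networks, price of anarchy, replicator dynamics.

## I. Introduction

The usefulness of congestion games in distributed control rests on their potential function, which yields pure equilibria and convergent learning [1], [2]. Abdelraouf, Srivastava, and Gupta [3] introduced congestion games in which each agent maximizes total reward divided by total execution time, and observed that the exact potential is lost. They recover one by a Dinkelbach transformation [4] with a parameter shared by all agents. An equilibrium of the transformed game is certified for the original game when every agent's rate equals that parameter. Social optimality is obtained from corrected payoffs and a global inner maximization. This leaves open whether agents that simply maximize their own rates have an equilibrium, can learn one, and perform well at it.

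These questions depend on how time enters the model. In [3], the times of an agent's resources are added, as if the resources were visited in turn. Congestion, however, is counted as if they were all held together. We call this the *static* game. A robot that tours several stations delays only the robots at its current station. We keep the data of [3], count congestion in this second way, and let the payoff be the long-run reward per unit time. We call this the *sequential* game. Our theorems concern the sequential game. They do not carry over to the static game with multi-resource actions, which can lack pure equilibria under the same assumptions (Section VI).

For fixed strategies, the sequential system is a closed queueing network. Its product form, and the expression of throughputs as ratios of normalizing constants, are classical [5]–[7]. Korilis and Lazar [8] studied equilibria of flow control in product-form networks. The closest work is that of Courcoubetis and Dimakis [9], continued in [10], on a continuum of reward-rate maximizers with fluid queues. They use a potential related to proportional fairness, and show that the price of anarchy is $2$ for one agent type and unbounded for several. Here the population is finite and the queues are random. A single deviation changes the stationary law of the whole network, and can change queues by a constant factor however large the population is.

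This paper makes four contributions. First, we identify a potential for the direct reward-rate game. With load-independent rewards, it is the logarithm of the product of the agents' rewards divided by the normalizing constant of the network. Second, we characterize the families of monotone resources, containing the uncongested ones, that guarantee pure equilibria. Third, for load-independent rewards and nondecreasing visit times and throughputs, we bound the loss against centralized dynamic control with no externality corrections. The bound for heterogeneous agents uses Lorentzian polynomials to limit the influence of one agent. Fourth, for a finite exchange rate and exact rate feedback, we prove global convergence of a simultaneous discrete-time dynamics without concavity. This addresses, in the sequential model, the two extensions proposed at the end of [3].

## II. Sequential Reward-Rate Congestion Games

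Let $\mathcal N=\{1,\dots,N\}$ be the agents, $\mathcal E$ a finite set of resources, and $\mathcal A_i\subseteq 2^{\mathcal E}$ the nonempty action set of agent $i$. Resource $e$ has a reward $r_e(k)\ge0$ and a time $t_e(k)>0$ for each load $k\ge1$. We assume $\sum_{e\in S}r_e(1)>0$ for every action $S$. In the static game, action $S$ pays $\sum_{e\in S}r_e(k_e)/\sum_{e\in S}t_e(k_e)$, where $k_e$ counts the agents whose actions contain $e$.

In the sequential game, a strategy is a distribution $x_i=(x_{iS})_{S\in\mathcal A_i}$. Actions are identified with point masses, which are the *pure* strategies. Agent $i$ works in rounds. In each round, it draws $S$ from $x_i$ and visits the resources of $S$ in a fixed order. While $k$ agents are at $e$, each of them completes its visit at rate $1/t_e(k)$ and receives $r_e(k)$ on completion. The payoff $J_i(x)$ is the long-run reward of agent $i$ per unit time.

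An agent that plays $\{e\}$ never leaves $e$. On pure profiles of singleton actions, which form the task-allocation model of [3], the static and sequential payoffs therefore coincide.

The state of agent $i$ is a pair $\sigma_i=(S_i,e_i)$ with $x_{iS_i}>0$ and $e_i\in S_i$. Let $n_e(\sigma)$ be the number of agents at $e$, and set

$$
w_x(\sigma)=\prod_i x_{iS_i}\prod_{e\in\mathcal E}\prod_{q=1}^{n_e(\sigma)}t_e(q),\qquad G(x)=\sum_\sigma w_x(\sigma).
$$

Write $\mathbb E_x$ for expectation under $w_x/G(x)$. These definitions apply to any subset of the agents, and in particular to the profile $x_{-i}$ with agent $i$ removed. For no agents, $G=1$. Define

$$
\bar r_e(x)=\mathbb E_x[r_e(n_e+1)],\qquad \bar t_e(x)=\mathbb E_x[t_e(n_e+1)].
$$

With $b_{ie}=\sum_{S\ni e}x_{iS}$, let

$$
R_i(x)=\sum_e b_{ie}\,\bar r_e(x_{-i}),\qquad T_i(x)=\sum_e b_{ie}\,\bar t_e(x_{-i}).
$$

The next statement is classical [5]–[7]. We include its short proof.

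**Proposition 1.** The stationary law of the state is $w_x/G(x)$, and

$$
J_i(x)=\frac{R_i(x)}{T_i(x)},\qquad T_i(x)=\frac{G(x)}{G(x_{-i})}.\tag{1}
$$

*Proof.* For $\sigma_i=(S,e)$,

$$
w_x(\sigma)=w_{x_{-i}}(\sigma_{-i})\;x_{iS}\;t_e\big(n_e(\sigma_{-i})+1\big).\tag{2}
$$

The flow out of $\sigma$ due to completions by agent $i$ is therefore $w_{x_{-i}}(\sigma_{-i})x_{iS}$. If $e$ is not first in $S$, the same flow enters from the preceding resource. If $e$ is first, the entering flow is $x_{iS}\sum_{S'}w_{x_{-i}}(\sigma_{-i})x_{iS'}$, which is again the same. Hence $w_x$ is invariant, and the finite chain is irreducible.

Summing (2) gives $G(x)=G(x_{-i})T_i(x)$. By the ergodic theorem, $J_i(x)$ is the stationary mean of $r_{e_i}(n_{e_i})/t_{e_i}(n_{e_i})$. By (2), this mean is $G(x_{-i})R_i(x)/G(x)$. ∎

For $\alpha\ge1$, call $x$ an *$\alpha$-equilibrium* if $J_i(S,x_{-i})\le\alpha J_i(x)$ for all $i$ and $S\in\mathcal A_i$. By (1), the rate of a randomized deviation is a weighted average of the rates of pure deviations. The case $\alpha=1$ is thus Nash equilibrium.

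**Assumption 1 (common exchange rate).** There is $\gamma\in[0,\infty]$ such that, for every $e$, the quantity $v_e=r_e(k)+\gamma t_e(k)$ does not depend on $k$. For $\gamma=\infty$, this means that $t_e(k)$ does not depend on $k$.

The case $\gamma=0$ allows load-independent rewards with arbitrary time functions. The assumption places no restriction on positive productivities $u_e(k)=r_e(k)/t_e(k)$. It restricts only the rule for ending a visit. If visits end when reward plus $\gamma$ times elapsed time reaches an exponential quota of mean $v_e$, the corresponding data are $t_e=v_e/(u_e+\gamma)$ and $r_e=u_et_e$, which satisfy the assumption.

For finite $\gamma$, put $V(x_i)=\sum_e b_{ie}v_e>0$.

**Theorem 1.** Let Assumption 1 hold. If $\gamma<\infty$, then

$$
\Psi(x)=\sum_{i}\ln V(x_i)-\ln G(x)
$$

is an exact potential for the payoffs $\ln(J_i+\gamma)$. If $\gamma=\infty$, then

$$
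\Psi(x)=\mathbb E_x\Big[\sum_e\sum_{q=1}^{n_e}r_e(q)/t_e\Big]
$$

is an exact potential for the payoffs $J_i$. In both cases, the sequential game has an ordinal potential and a pure Nash equilibrium.

*Proof.* For finite $\gamma$, we have $\bar r_e+\gamma\bar t_e=v_e$. Then (1) gives

$$
J_i(x)+\gamma=\frac{V(x_i)}{T_i(x)}=\frac{V(x_i)\,G(x_{-i})}{G(x)}.
$$

Hence $\ln(J_i(x)+\gamma)=\Psi(x)-\Psi(x_{-i})$, and the last term does not depend on $x_i$.

For $\gamma=\infty$, the weight $w_x$ factors over the agents, so $\sigma_{-i}$ has the same law with and without agent $i$. Adding agent $i$ increases the double sum by $r_{e_i}(n_{e_i})/t_{e_i}$. Taking expectations gives $J_i(x)=\Psi(x)-\Psi(x_{-i})$.

In either case, a maximizer of $\Psi$ over pure profiles is a Nash equilibrium. ∎

Each agent can now apply Dinkelbach's method with its own parameter. Fix $\varepsilon\ge0$. At a pure profile $a$, let $\rho_i=J_i(a)$ and consider the additive problem

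$$
\max_{S\in\mathcal A_i}\ \sum_{e\in S}\big[\bar r_e(a_{-i})-(1+\varepsilon)\rho_i\,\bar t_e(a_{-i})\big].
$$

In a *Dinkelbach step*, one agent for which this value is positive switches to a maximizer.

**Corollary 1.** Under Assumption 1, Dinkelbach steps taken in any order terminate at a pure $(1+\varepsilon)$-equilibrium. Suppose also that $\gamma=0$, $\varepsilon>0$, each $t_e$ is nondecreasing, and each agent starts from the action that is best when it is alone. Then there are at most

$$
\frac{N\ln\Gamma}{\ln(1+\varepsilon)}
$$

steps, where $\Gamma=\max_e t_e(N)/t_e(1)$.

*Proof.* The sum is positive for $S$ exactly when $J_i(S,a_{-i})>(1+\varepsilon)\rho_i$. Every step therefore increases $\Psi$, and a profile with no available step is a $(1+\varepsilon)$-equilibrium.

Under the further hypotheses, each step increases $\Psi$ by more than $\ln(1+\varepsilon)$. Moreover, $G(a)$ lies between $\prod_i\sum_{e\in a_i}t_e(1)$ and $\Gamma^N$ times this product. Let $J_i^0$ be the best rate of agent $i$ when alone. Then $\Psi\le\sum_i\ln J_i^0$ at every profile, and $\Psi\ge\sum_i\ln J_i^0-N\ln\Gamma$ at the start. ∎

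## III. Necessity of a Common Exchange Rate

A *monotone type* is a pair $(r,t)$ of positive functions of the load, with $r$ nonincreasing and $t$ nondecreasing. It is *uncongested* if both functions are constant. We ask which families of types guarantee pure equilibria, as Harks and Klimm [11] did for weighted congestion games.

**Theorem 2.** Let $\mathcal F$ be a family of monotone types that contains all uncongested types. The following are equivalent.

1. Every sequential game with resources from $\mathcal F$ has a pure Nash equilibrium.
2. Every such game has an ordinal potential.
3. All types in $\mathcal F$ satisfy Assumption 1 with the same $\gamma$.

*Proof.* Theorem 1 gives 3 ⇒ 2, and 2 ⇒ 1 is immediate.

Suppose that 3 fails. Then two of the nonnegative vectors

$$
t(k)\,\big(r(k)-r(k+1),\ t(k+1)-t(k)\big),\qquad (r,t)\in\mathcal F,\ k\ge1,
$$

are linearly independent. Attach to a resource $e$ a group of $k-1$ agents whose only action is $\{e\}$. For all other agents, this shifts the arguments of $r_e$ and $t_e$ by $k-1$. We may therefore assume that both vectors arise at $k=1$.

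Call the two types $A$ and $B$, and their vectors $(p_A,q_A)$ and $(p_B,q_B)$. Label them so that $p_Aq_B<p_Bq_A$. Choose positive integers $m_A,m_B$ with $p_A/p_B<m_B/m_A<q_A/q_B$, where the last ratio may be infinite. Put $(P_A,Q_A)=m_A(p_A,q_A)$ and $(P_B,Q_B)=m_B(p_B,q_B)$. Then $P_A<P_B$ and $Q_A>Q_B$. A small $\lambda_1>0$ and a large $\lambda_2$ thus satisfy

$$
P_A+\lambda_1Q_A<P_B+\lambda_1Q_B,\qquad P_A+\lambda_2Q_A>P_B+\lambda_2Q_B.\tag{3}
$$

Take four disjoint bundles $X_{jl}$, with $j,l\in\{0,1\}$. The bundle $X_{jl}$ consists of $m_A$ copies of $A$ if $j=l$, and of $m_B$ copies of $B$ otherwise. Action $j$ of agent 1 is $X_{j0}\cup X_{j1}\cup\{o_1\}$. Action $l$ of agent 2 is $X_{0l}\cup X_{1l}\cup\{o_2\}$. Here $o_1$ and $o_2$ are private uncongested resources.

Each action contains one bundle of each kind. For large $L$, we can therefore choose $o_i$ so that both actions of agent $i$ have $\sum_e t_e(1)=L$ and $\sum_e r_e(1)=\lambda_iL$.

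At the profile $(j,l)$, the two agents share exactly $X_{jl}$. When one is removed, the other is at a given $e\in X_{jl}$ with probability $t_e(1)/L$. By (1),

$$
J_i=\frac{\lambda_iL-P/L}{L+Q/L}=\lambda_i-\frac{P+\lambda_iQ}{L^2+Q},
$$

where $(P,Q)=(P_A,Q_A)$ if $j=l$, and $(P,Q)=(P_B,Q_B)$ otherwise. For large $L$, (3) shows that agent 1 strictly prefers $j=l$ and agent 2 strictly prefers $j\ne l$. No pure equilibrium exists, so 1 fails. ∎

## IV. Social Performance without Externality Corrections

We compare equilibria with a central controller that observes the whole history. The controller selects the action for each new round of each agent. It may also suspend an agent at any moment, in which case the agent makes no progress and occupies no resource until it is resumed.

Call $J^*=(J_1^*,\dots,J_N^*)$ *attainable* if, under some controller, it is a limit point of the expected rewards on $[0,H]$ divided by $H$, as $H\to\infty$. Since all agents run on the same clock, we measure the social reward rate by $\sum_iJ_i$, in place of the one-round ratio used in [3].

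**Assumption 2.** For every $e$, the reward $r_e$ is load independent, and both $t_e(k)$ and the throughput $k/t_e(k)$ are nondecreasing in $k$.

This covers travel delays, affine times with nonnegative coefficients, and stations with any number of servers. It implies Assumption 1 with $\gamma=0$.

Write $R(S)=\sum_{e\in S}r_e$. Let $s_e\in\{1,2,\dots,\infty\}$ be the least load from which $k/t_e(k)$ is constant, and put $s=\sum_es_e$. The first lemma prices the controller's rounds at the visit times of another profile.

**Lemma 1.** Let Assumption 2 hold, and let $J^*$ be attainable. There are $f_{iS}\ge0$ with $J_i^*=\sum_{S\in\mathcal A_i}f_{iS}R(S)$ such that every profile $x'$ of $M$ agents satisfies

$$
\sum_i\sum_{S\in\mathcal A_i}f_{iS}\sum_{e\in S}\bar t_e(x')\le M+\min\{N,s\}.\tag{4}
$$

*Proof.* Pass to a subsequence of horizons along which the following limits exist. Let $f_{iS}$ be the expected number of rounds with action $S$ completed by agent $i$ per unit time. For $k\geq 1$, let $p_{ek}$ be the expected fraction of time during which $e$ has load $k$. Then $\sum_kp_{ek}\le1$ and $\sum_{e,k}kp_{ek}\le N$.

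Each agent has at most one unfinished round. This gives the formula for $J_i^*$. Counting completed visits to $e$ in two ways also gives

$$
\sum_i\sum_{S\ni e}f_{iS}=\sum_kp_{ek}\frac{k}{t_e(k)}.
$$

Let $k'=\min\{k,s_e\}$, so that $k/t_e(k)=k'/t_e(k')$. For every $n\ge0$,

$$
\frac{k'\,t_e(n+1)}{t_e(k')}\le\max\{n+1,k'\}\le n+k'.
$$

The first inequality follows from monotonicity of the throughput if $n+1\ge k'$, and from monotonicity of $t_e$ otherwise. The left side of (4) is thus at most

$$
\sum_{e,k}p_{ek}\big(\mathbb E_{x'}[n_e]+\min\{k,s_e\}\big)\le M+\min\{N,s\}.\qquad ∎
$$

Agent $i$ evaluates deviations at its own prices $\bar t_e(x_{-i})$, whereas (4) needs prices common to all agents. The difference does not vanish in large populations. Suppose that $M$ agents alternate between two resources with $t(k)=k$. The first load is then uniform on $\{0,\dots,M\}$. Placing one more agent permanently at the second resource lowers $\bar t_1$ from $1+M/2$ to $1+M/3$. The next two lemmas show that such a drop is always bounded by a universal factor.

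We call a nonnegative sequence $h$ *log-concave* if it has no internal zeros and $h(k)^2\ge h(k-1)h(k+1)$. We use four facts about Lorentzian polynomials, a class of homogeneous polynomials with nonnegative coefficients.

- **(L1)** Linear forms with nonnegative coefficients are Lorentzian, and so are products of Lorentzian polynomials [12, Prop. 2.2, Cor. 2.32].
- **(L2)** The polynomial $\sum_k\binom Mkh(k)y^kz^{M-k}$ is Lorentzian if and only if $h$ is log-concave [13, Prop. 4.2].
- **(L3)** Let $\mathcal T$ be a degree-preserving linear operator on polynomials of degree at most $M$ in each variable $z_e$. If $\mathcal T[\prod_e(z_e+u_e)^M]$ is Lorentzian in $(z,u)$, then $\mathcal T$ preserves the Lorentzian property [12, Thm. 3.2].
- **(L4)** Call $\sum_np_nz^n$ *denormalized Lorentzian* if $\sum_np_nz^n/n!$ is Lorentzian, where $n!=\prod_en_e!$. Identifying two variables preserves this property [13, Lemma 4.8].

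**Lemma 2.** Under Assumption 2, the stationary distribution of each load $n_e$ is log-concave, for every profile.

*Proof.* Let the profile have $M$ agents. The claim is trivial if $M=0$ or $|\mathcal E|=1$. Otherwise, write

$$
\prod_{j=1}^M\Big(\sum_eb_{je}z_e\Big)=\sum_np_nz^n.
$$

This polynomial is Lorentzian by (L1). Let $h_e(k)=\prod_{q=1}^kt_e(q)/q$. It is log-concave because $t_e(q)/q$ is nonincreasing. By the definition of $w_x$, the load vector $n$ has probability proportional to $p_n\,n!\prod_eh_e(n_e)$.

The operator $z^n\mapsto h_e(n_e)z^n$ sends $\prod_f(z_f+u_f)^M$ to

$$
\prod_{f\ne e}(z_f+u_f)^M\ \sum_k\binom Mkh_e(k)z_e^ku_e^{M-k},
$$

which is Lorentzian by (L1) and (L2). Applying (L3) once for each resource shows that $\sum_np_n\prod_eh_e(n_e)z^n$ is Lorentzian. The probability generating function of $n$ is therefore denormalized Lorentzian.

Identify all variables except $z_e$. By (L4), the polynomial $\sum_k\Pr(n_e=k)\binom Mkz_e^ky^{M-k}$ is Lorentzian. The claim follows from (L2). ∎

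Set $c_0=2-\pi^2/6\approx0.355$. The next proof combines Lemma 2 with a comparison argument from reliability theory [14]. The constant is the least possible mean product of two unit exponential variables [15].

**Lemma 3.** Under Assumption 2, $\bar t_e(x)\ge c_0\,\bar t_e(x_{-i})$ for every profile $x$, agent $i$, and resource $e$.

*Proof.* All unmarked probabilities and expectations refer to $x_{-i}$. Put $X_e=t_e(n_e+1)/\bar t_e(x_{-i})$, which has mean one. We first show that

$$
\mathbb E(X_e-\tau)_+\le\exp(-\tau)\qquad\text{for all }\tau\ge0.\tag{5}
$$

Let $Y=n_e+1$ and $\mu=\mathbb EY$. By Lemma 2, the hazard rate $\Pr(Y=k)/\Pr(Y\ge k)$ is nondecreasing. Hence $\Pr(Y>j+k)\le\Pr(Y>j)\Pr(Y>k)$ for all integers $j,k\ge0$. Let $K(\tau)=\mathbb E(Y-\tau)_+$. For noninteger $\tau>0$ and $k=\lfloor\tau\rfloor$,

$$
K(\tau)\le\sum_{j\ge0}\Pr(Y>k+j)\le\mu\Pr(Y>k)=-\mu K'(\tau).
$$

Since $K(0)=\mu$, it follows that $\mathbb E(Y/\mu-\tau)_+\le\exp(-\tau)$.

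The difference $X_e-Y/\mu$ has mean zero. Because $t_e(k)/k$ is nonincreasing, it is first nonnegative and then nonpositive as $Y$ increases. Its integral over any event $\{Y>k\}$ is therefore nonpositive. The event $\{X_e>\tau\}$ has this form because $t_e$ is nondecreasing. Thus

$$
\mathbb E(X_e-\tau)_+\le\mathbb E[Y/\mu-\tau;\,X_e>\tau]\le\exp(-\tau),
$$

which is (5).

Next, let $A$ be an event of probability $u<1$, possibly on an enlarged probability space. By (5), $\mathbb E[X_e;A^c]\le\tau(1-u)+\exp(-\tau)$. Taking $\tau=-\ln(1-u)$ gives

$$
\mathbb E[X_e;A]\ge\psi(u):=u+(1-u)\ln(1-u)=\int_{1-u}^1(-\ln v)\,dv.\tag{6}
$$

This also holds for $u=1$, with $\psi(1)=1$.

Let $f$ be any resource. Write $X_f=\phi(U)$, with $U$ uniform on $[0,1]$ and $\phi$ nondecreasing. Apply (6) first to $X_e$ and then to $X_f$:

$$
\begin{aligned}
\mathbb E[X_eX_f]&=\int_0^\infty\mathbb E[X_e;X_f>\tau]\,d\tau\ \ge\ \int_0^1\phi(v)(-\ln v)\,dv\\
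&=\int_0^1\frac{\mathbb E[X_f;U\le u]}{u}\,du\ \ge\ \int_0^1\frac{\psi(u)}u\,du\\
&=\sum_{j\ge2}\frac1{j^2(j-1)}=c_0 .
\end{aligned}
$$

Finally, by (2), the law of $\sigma_{-i}$ under $x$ is its law under $x_{-i}$ reweighted by $\sum_fb_{if}t_f(n_f+1)$. Leaving agent $i$ out of the load of $e$ can only decrease $t_e$. Therefore

$$
\bar t_e(x)\ge\frac{\sum_fb_{if}\,\mathbb E[t_e(n_e+1)\,t_f(n_f+1)]}{\sum_fb_{if}\,\bar t_f(x_{-i})}\ge c_0\,\bar t_e(x_{-i}).\qquad ∎
$$

**Theorem 3.** Let Assumption 2 hold. Let $x$ be a pure or randomized $\alpha$-equilibrium, and let $J^*$ be attainable.

(a) For arbitrary action sets,

$$
\frac1N\sum_i\frac{J_i^*}{J_i(x)}\le\frac{2\alpha}{c_0}<5.64\,\alpha.
$$

(b) If all agents have the same action set, then every agent $i$ satisfies

$$
J_i(x)\ge\frac{\sum_jJ_j^*}{\alpha\,(N-1+\min\{N,s\})}.
$$

In particular, $\sum_jJ_j^*\le(2-1/N)\sum_jJ_j(x)$ at every Nash equilibrium of such a game. This factor is attained for every $N$.

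*Proof.* By (1), the equilibrium condition reads

$$
R(S)\le\alpha J_i(x)\sum_{e\in S}\bar t_e(x_{-i}),\qquad S\in\mathcal A_i.\tag{7}
$$

Take $f$ from Lemma 1. Using (7), Lemma 3, and (4) with $x'=x$, we obtain

$$
\sum_i\frac{J_i^*}{J_i(x)}\le\alpha\sum_{i,S}f_{iS}\sum_{e\in S}\bar t_e(x_{-i})\le\frac{\alpha}{c_0}\sum_{i,S}f_{iS}\sum_{e\in S}\bar t_e(x)\le\frac{2\alpha N}{c_0}.
$$

This proves (a).

For (b), fix $i$. Inequality (7) now applies to the actions of every agent $j$. Multiply it by $f_{jS}$, sum over $j$ and $S$, and use (4) with $x'=x_{-i}$.

For tightness, take two singleton actions, with $r_1=N$, $t_1(k)=k$, and $r_2=t_2=1$. The profile with all agents on resource 1 is an equilibrium with social reward rate $N$. Leaving one agent there and moving the others gives $2N-1$. Examples of this kind are familiar from utility games [16]. ∎

**Remark 1.** Part (a) is approximate proportional fairness. By the inequality of arithmetic and geometric means, no controller improves the geometric mean of the Nash equilibrium rates by a factor of $5.64$. No constant bounds the *sum* of the rates of heterogeneous agents, as in the continuum model [9]. To see this, let all agents loop through one resource with $t(k)=k$, and let one of them also visit a very fast, very valuable private resource. Suspending the others multiplies the sum by nearly $N$.

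**Remark 2.** If all throughputs saturate, part (b) bounds the inefficiency of identical agents at a Nash equilibrium by $1+(s-1)/N$. Uncorrected rate maximization is then asymptotically optimal as the team grows.

## V. Discrete-Time Replicator–Dinkelbach Dynamics

The steps of Corollary 1 are taken by one agent at a time. We now let all agents update together. Let Assumption 1 hold with $\gamma<\infty$, and consider

$$
\rho_i^k=J_i(x^k),\qquad x_{iS}^{k+1}\ \propto\ x_{iS}^k\left(\frac{J_i(S,x_{-i}^k)+\gamma}{\rho_i^k+\gamma}\right)^{1/N},\tag{8}
$$

where each $x_i^{k+1}$ is normalized to sum to one. The factor in (8) exceeds one exactly when the Dinkelbach payoff $R_i(S,x^k_{-i})-\rho_i^kT_i(S,x^k_{-i})$ is positive. Each agent uses $N$, $\gamma$, and the exact stationary rates of its own actions.

**Theorem 4.** Let Assumption 1 hold with $\gamma<\infty$, and let $x_{iS}^0>0$ for all $i$ and $S$. Then $\Psi(x^k)$ is nondecreasing along (8), and $x^k$ converges to a Nash equilibrium, which may be randomized.

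The exponent $1/N$ is used as in generalized iterative scaling [17], and the square-root coordinates below are standard for replicator dynamics [18]. We also need the following result [19, Thm. 3.2]. Let $F$ be real analytic on $\mathbb R^d$, and let $(z^k)$ be bounded. Suppose that, for some $\kappa>0$ and all $k$,

$$
F(z^k)-F(z^{k+1})\ge\kappa\,\|\nabla F(z^k)\|\,\|z^{k+1}-z^k\|,
$$

and that $F(z^{k+1})=F(z^k)$ implies $z^{k+1}=z^k$. Then $(z^k)$ converges.

*Proof.* Introduce $y_{iS}=x_{iS}V(S)/V(x_i)$, which defines a homeomorphism of each simplex. For a pure profile $a$, let $C(a)=G(a)/\prod_iV(a_i)$, and extend $C$ multilinearly. Since $G$ is multilinear, $C(y)=\exp(-\Psi(x))$. By Theorem 1,

$$
c_{iS}:=\frac{C(S,y_{-i})}{C(y)}=\frac{J_i(x)+\gamma}{J_i(S,x_{-i})+\gamma},\qquad\sum_Sy_{iS}c_{iS}=1.
$$

In these coordinates, (8) becomes

$$
y_{iS}^+=\frac{y_{iS}\,c_{iS}^{-1/N}}{Z_i},\qquad Z_i=\sum_Sy_{iS}\,c_{iS}^{-1/N}.
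$$

The distribution $\nu(a)=C(a)\prod_iy_{ia_i}/C(y)$ has marginals $y_{iS}c_{iS}$, so $\mathbb E_\nu[c_{ia_i}^{-1}]=1$. Hölder's inequality gives

$$
\frac{C(y^+)}{C(y)}=\frac{\mathbb E_\nu\big[\prod_ic_{ia_i}^{-1/N}\big]}{\prod_iZ_i}\le\frac1{\prod_iZ_i}.\tag{9}
$$

Let $D_i=\sum_Sy_{iS}(c_{iS}-1)^2$ and $D=\sum_iD_i$. Below, $\kappa_1,\dots,\kappa_4$ are positive constants that depend only on the game. The values of $C$, and hence all $c_{iS}$, lie in a fixed compact subinterval of $(0,\infty)$. Expand the strictly convex function $c^{-1/N}$ at $c=1$. The linear term averages to zero, so

$$
\kappa_1D_i\le Z_i-1\le\kappa_2D_i.
$$

Together with (9), this gives

$$
C(y)-C(y^+)\ge\kappa_3D.\tag{10}
$$

Thus $\Psi$ is nondecreasing, $D\to0$, and $Z_i\to1$.

Put $z_{iS}=\sqrt{y_{iS}}$. Then $z_{iS}^+-z_{iS}=z_{iS}\big(c_{iS}^{-1/(2N)}Z_i^{-1/2}-1\big)$. The bracket is $O(|c_{iS}-1|+D_i)$ and $D_i$ is bounded, so

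$$
\|z^+-z\|\le\kappa_4\sqrt D.\tag{11}
$$

Consider the polynomial

$$
F(z)=C\big((z_{iS}^2)_{i,S}\big)\prod_i\big(2-\|z_i\|^2\big).
$$

At the iterates, $\|z_i\|=1$. There $F(z)=C(y)$ and $\partial F/\partial z_{iS}=2C(y)z_{iS}(c_{iS}-1)$, so $\|\nabla F\|=2C(y)\sqrt D$. Inequalities (10) and (11) now give both hypotheses of the quoted result. Hence $z^k$ converges, and so do $y^k$ and $x^k$.

Suppose that $c_{iS}<1$ at the limit. Then $y_{iS}^{k+1}/y_{iS}^k$ tends to a number greater than one. This is impossible, because $0<y_{iS}^k\le1$ for all $k$. Therefore $c_{iS}\ge1$ at the limit for all $i$ and $S$, which is the Nash condition. ∎

Under Assumption 2, the limit satisfies Theorem 3 with $\alpha=1$.

## VI. Numerical Example

Two robots share four single-server stations, with $t_e(k)=\theta_ek$ and the following parameters.

| station $e$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $r_e$ | 2 | 2 | 5 | 9 |
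| $\theta_e$ | 1 | 2 | 2 | 10 |

Robot 1 chooses $\{1,2\}$ or $\{4\}$, and robot 2 chooses $\{1\}$ or $\{2,3\}$. Assumption 2 holds, and

$$
G(a)=\Big(\sum_{e\in a_1}\theta_e\Big)\Big(\sum_{e\in a_2}\theta_e\Big)+\sum_{e\in a_1\cap a_2}\theta_e^2 .
$$

| $a_1$ | $a_2$ | static rates | sequential rates | $\exp\Psi$ |
|---|---|---|---|---|
| $\{1,2\}$ | $\{1\}$ | $(1,\ 1)$ | $(1,\ 3/2)$ | $2$ |
| $\{1,2\}$ | $\{2,3\}$ | $(4/5,\ 7/6)$ | $(1,\ 21/16)$ | $7/4$ |
| $\{4\}$ | $\{2,3\}$ | $(9/10,\ 7/4)$ | $(9/10,\ 7/4)$ | $63/40$ |
| $\{4\}$ | $\{1\}$ | $(9/10,\ 2)$ | $(9/10,\ 2)$ | $9/5$ |

In the static game, a strict unilateral improvement leads from each row to the next, and from the last row to the first. No pure equilibrium exists. In the sequential game, each deviation multiplies the deviator's rate and $\exp\Psi$ by the same factor. The first row is the unique equilibrium.

## VII. Conclusion

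Under sequential execution, reward-rate maximizers play a potential game whenever congestion exchanges reward for time at a common rate. For monotone families that contain the uncongested types, no weaker condition guarantees pure equilibria. For a finite exchange rate, the potential yields globally convergent simultaneous learning from exact rates. Under Assumption 2, all equilibria are within a constant factor of centralized control, in social reward rate for identical agents and in proportional fairness for arbitrary agents. We have not determined the best constant in Theorem 3(a), which lies between $2$ and $5.64$. It also remains to analyze (8) when the rates are estimated from a single trajectory.
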